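# A Square-Root Law for the Spectral Gap at λ = −1 of Graph Fourier Matrices under Optimal Phases and Vertex Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph fractional Fourier transform (GFRFT) can be approximated by a Fourier series in integer powers of a unitary graph Fourier transform (GFT) matrix. The length of this series is governed by the distance from the spectrum of that matrix to $\lambda=-1$. This distance depends on the phases of the eigenvectors and on the numbering of the vertices, neither of which is fixed by the graph. We prove that, for every $\epsilon>0$ and every undirected graph on $N$ vertices, complex phases and a numbering can be chosen that make the distance at least $c_\epsilon N^{-1/2-\epsilon}$. Earlier results give order $1/N$. The exponent is optimal, since for some weighted graphs no choice exceeds $O(N^{-1/2}\log^2N)$. For the GFT so chosen, a windowed series of order $O_\epsilon(N^{1/2+\epsilon}\log(1/\tau))$ approximates every fractional power of order $|\alpha|\le1$ to spectral-norm error $\tau$. The results also show that the monomial unitary matrices have covering radius $2-N^{-1+o(1)}$ in the unitary group.

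## I. Introduction

The GFRFT interpolates between the vertex and spectral domains by taking real powers of the GFT matrix [2]. Yan et al. [1] proposed a fast GFRFT (FGFRFT), which replaces the real power by a truncated series of integer powers. They observed that the series fails at $\lambda=-1$ and handled that eigenspace separately. Eigenvalues *near* $-1$ remain. Their worst-case error bound is inversely proportional to the distance of these eigenvalues from $-1$, which is about $1/N$ in their random unitary model. The same distance governs quantum algorithms for fractional powers [3].

A graph does not determine its GFT matrix, however. Rephasing the eigenvectors or renumbering the vertices leaves graph filters and spectral magnitudes intact, but it moves the eigenvalues of the GFT matrix. We ask how far this freedom can push the whole spectrum away from $-1$.

The closest earlier work concerns the Cayley transform $(I-F)(I+F)^{-1}$ of an eigenvector matrix $F$. Kahan [4] showed that phases can make all its entries at most $1$ in modulus. O'Dorney [5] proved the same for real matrices and signs. Mitamura and Tanaka [6] studied the best entrywise bound when permutations are also allowed. Constant entrywise bounds give distance of order $1/N$, as does rotating the largest spectral gap onto $-1$. Phases alone cannot do better in general, because a cyclic shift has equally spaced eigenvalues under every rephasing.

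Our contributions are the following.

- Phases and a permutation together give distance $N^{-1/2-o(1)}$ for **every** unitary matrix. No randomness or delocalization is assumed.
- The exponent $1/2$ cannot be improved, even for Laplacians with positive weights. This determines the exponent in the spectral-norm form of Kahan's problem with permutations.
- When phases and numbering may be chosen, the worst-case truncation order for a fixed spectral-norm error at most $1/2$ is $N^{1/2+o(1)}$.

The GFRFT depends on these choices. Our results select a favorable GFRFT of the graph, and they do not accelerate one whose GFT matrix has been prescribed.

Section II collects preliminaries. Section III opens the gap. Section IV proves optimality and derives the consequences for the FGFRFT. Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $(\cdot)^H$ for the Hermitian transpose and $\circ$ for the entrywise product. Bars and $\operatorname{Re}$ act entrywise. Throughout, $\ell=\log N$ and $N$ is sufficiently large. The letters $C,c$ denote positive absolute constants, and "w.h.p." means with probability $1-o(1)$.

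## II. Preliminaries

### A. Graph Fourier Transform and Its Gauges

If $Z=V\Sigma V^H$ is a Hermitian graph shift operator, its GFT matrix is $F_G=V^H$. A *gauge* is a monomial unitary matrix $M=TD$, with $T$ a permutation matrix and $D$ a diagonal unitary matrix. The matrix $MF_G$ is unitarily similar to $DF_GT$. The latter is an exact GFT matrix of the renumbered graph, with the frequencies in their original order. For unitary $F$, put
$$\operatorname{gap}(F)=\operatorname{dist}(-1,\operatorname{spec}F)=\sigma_{\min}(I+F).$$

### B. Graph Fractional Fourier Transform

If $F$ has eigenphases $\theta_k\in(-\pi,\pi]$, then $F^\alpha$ has the same eigenvectors and the eigenvalues $e^{\mathrm i\alpha\theta_k}$. The periodic extension of $e^{\mathrm i\alpha\theta}$ has Fourier coefficients
$$c_n(\alpha)=\frac{\sin\pi(\alpha-n)}{\pi(\alpha-n)}.$$

### C. Matrix Tools

We use the Schur product theorem: $A\circ B\succeq0$ whenever $A,B\succeq0$. For smooth $\phi$ and Hermitian $H,Y$, we use the formula [7]
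$$\frac{d^2}{dt^2}\operatorname{tr}\phi(H+tY)\Big|_{t=0}=\sum_{a,b}\phi'[\lambda_a,\lambda_b]\,|Y_{ab}|^2. \tag{1}$$
Here $Y$ is written in an eigenbasis of $H$, and the brackets denote a divided difference.

**Lemma 1 (Matrix Freedman inequality [8]).** *Let $Z_t$ be a finite adapted sequence of matrices of size at most $N$, and let $\mathbb E$ denote expectation given the past. Suppose that, almost surely, $\|Z_t\|\le\beta$ and both $\|\sum\mathbb EZ_tZ_t^H\|$ and $\|\sum\mathbb EZ_t^HZ_t\|$ are at most $\sigma^2$. Then, with probability at least $1-N^{-10}$,*
$$\Big\|\sum(Z_t-\mathbb EZ_t)\Big\|\le C\ell(\beta+\sigma).$$
*In particular, if $0\preceq Z_t\preceq\beta I$ and $\|\sum\mathbb EZ_t\|\le\mu$, then $\|\sum Z_t\|\le C\ell(\beta+\mu)$ with that probability.*

To prove bounds at all steps of a process, we stop it at their first violation and take a union bound over the steps. The bounds may therefore be assumed when increments are estimated.

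## III. Opening the Gap at λ = −1

### A. Main Result

**Theorem 1 (Square-root gap).** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that every $N\times N$ unitary matrix $U$ has a gauge $M$ with*
$$\operatorname{gap}(MU)\ge c_\epsilon N^{-1/2-\epsilon}.$$

Since $-M$ is also a gauge, we work at the point $+1$ and bound
$$f(N)=\sup_U\min_M\|(I-MU)^{-1}\|.$$
Clearly $f(N)\ge1/2$, and a global rotation gives $f(N)\le N$.

The proof has two cases. If $U$ is far from monomial, a random construction supplies a permutation for which no traceless change of phases acts too strongly near $1$. A second-order argument then chooses phases that open the gap. If $U$ is nearly monomial, we reduce the dimension by a large factor and pay only about the square root of that factor.

### B. Partial Gauges and Random Pairing

Let $U$ be a contraction. A *partial gauge* is a gauge with some entries replaced by zero. Let $\mathcal I$ and $\mathcal J$ index its zero rows and zero columns. We call these indices *free* and put $n=|\mathcal I|=|\mathcal J|$. When $I-MU$ is invertible, define
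$$G=(I-MU)^{-1},\qquad P=G+G^H-I,$$
$$A=G_{:,\mathcal I},\qquad B^H=(UG)_{\mathcal J,:},\qquad S=(UG)_{\mathcal J,\mathcal I}.$$
The columns of $A$ and $B$ are denoted $a_i$ and $b_j$. This is the feedback reduction of scattering theory [9].

**Lemma 2 (Feedback identities).** *We have $AA^H\preceq P$, $BB^H\preceq P$, $\|P\|\le2\|G\|$ and*
$$I-S^HS=A^H(I-U^HU)A. \tag{2}$$
*If $U$ is unitary, then $AA^H=BB^H=P$ and $S$ is unitary. Inserting a partial gauge $M'$ in the block $\mathcal I\times\mathcal J$ changes $G$ to*
$$G'=G+A(I-M'S)^{-1}M'B^H, \tag{3}$$
*whenever the inverse exists. Hence $\|G'\|\le\|G\|\,(1+2\|(I-M'S)^{-1}\|)$.*

*Proof.* Multiplying out gives
$$P=G(I-MUU^HM^H)G^H=G^H(I-U^HM^HMU)G.$$
Compare these with $AA^H=G(I-MM^H)G^H$ and $BB^H=G^HU^H(I-M^HM)UG$. Since $G_{\mathcal I,\mathcal I}=I$, the $\mathcal I\times\mathcal I$ block of $P-BB^H$ gives (2). Formula (3) is the Woodbury identity. ∎

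**Definition 1 (Random pairing).** Fix $\delta\le1/10$ and suppose $n\ge\delta^{-3}$. Call $i\in\mathcal I$ *heavy* if $\|a_i\|^2$ or $\|a_i\|_4^4$ exceeds $1/\delta$ times its average over $\mathcal I$. Define heavy $j\in\mathcal J$ in the same way from $b_j$. A pair $(i,j)$ is *admissible* if $|S_{ji}|\le\delta$ and $i,j$ are not both heavy. One step chooses a uniform admissible pair and sets $M_{ij}=\omega$, where $\omega$ is an independent uniform phase.

Put $\gamma=\omega/(1-\omega S_{ji})$. By (3), the increments in one step are
$$\Delta G=\gamma a_ib_j^H,\qquad \Delta S_{j'i'}=\gamma S_{j'i}S_{ji'},$$
$$\Delta a_{i'}=\gamma S_{ji'}a_i,\qquad \Delta b_{j'}=\overline{\gamma S_{j'i}}\,b_j. \tag{4}$$
Given the pair, $\mathbb E\gamma=\mathbb E\gamma^2=0$ and $|\gamma|=1+O(\delta)$. Thus $G$ and $P$ are martingales; see [10] for resolvent martingales in the Wigner setting. Expanding, and using $\mathbb E\gamma|\gamma|^2=O(\delta)$, we also get
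$$\mathbb E|x+\gamma y|^4\le|x|^4+C|x|^2|y|^2+(1+C\delta)|y|^4. \tag{5}$$

Each index lies in at most $\delta^{-2}+2\delta n\le3\delta n$ inadmissible pairs. The law $\pi$ of the pair therefore satisfies $\pi_{ij}\le(1+5\delta)/n^2$, and its marginals are at least $(1-3\delta)/n$. Bounding absolute row and column sums gives
$$\big\|\big(\pi_{ij}\,\mathbb E[|\gamma|^2\mid i,j]-n^{-2}\big)_{ij}\big\|\le C\delta/n. \tag{6}$$
States are indexed by the decreasing number $n$.

**Lemma 3 (Resolvent growth).** *Start from a state with $G=G_*$ and $\operatorname{tr}P\le\rho$. W.h.p., at all later states with $n\ge\delta^{-3}$,*
$$\|G_n\|\le\lambda_n:=2\|G_*\|+C\ell^3\rho/(\delta n).$$

*Proof.* The nonnegative martingale $\operatorname{tr}P$ stays below $\ell\rho$ with probability at least $1-1/\ell$. Consider a step from a state $m>n$. One of $\|a_i\|^2,\|b_j\|^2$ is at most $\ell\rho/(\delta n)$, and the other is at most $2\lambda_n$. Both second moments of $\Delta G$ are dominated by $Cm^{-2}(\operatorname{tr}P)P$. Lemma 1 gives
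$$\|G_n-G_*\|\le C\ell\big(\ell\rho\lambda_n/(\delta n)\big)^{1/2}\le\lambda_n/2,$$
provided that the constant in $\lambda_n$ is large. ∎

**Lemma 4 (Decay of entries).** *Let $q\in\{2,4\}$ and $\xi_n=n^{-1}\sum|S_{ji}|^q$. Start from $M=0$ with $\xi_N\le1-\nu$, and take $\delta=\nu^2\le1/10$. W.h.p., for all $n\ge\delta^{-3}$,*
$$\xi_n\le\frac n{n+\nu N}+C\nu\ell.$$

*Proof.* Deleting row $j$ and column $i$ removes at least $2\xi_n-C\delta$ from $n\xi_n$ in expectation. The update (4) adds at most $\xi_n^2+C\delta$. For $q=4$ this uses (5), whose middle term contributes at most $C/n$. Hence
$$\mathbb E\Delta\xi_n\le\frac{-\xi_n(1-\xi_n)+C\delta}{n-1}.$$

We also have $|\Delta\xi_n|\le C/n$. For $q=2$ this holds because $S$ is a contraction. For $q=4$, use $\big||x+y|^4-|x|^4\big|\le C(|x|^3|y|+|y|^4)$ and the fact that the matrix $(|S_{ji}|^3)$ has norm at most $1$. By Lemma 1, the martingale part of $\xi_n$ stays below $C\ell/\sqrt n\le C\ell\delta$.

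The sequence $\xi^*_n=n/(n+\nu N)$ satisfies $\xi^*_N\ge\xi_N$ and $\Delta\xi_n^*\ge-\xi_n^*(1-\xi_n^*)/(n-1)$. While $d_n=\xi_n-\xi^*_n$ is positive, its drift is thus at most $(\xi_n^*d_n+C\delta)/(n-1)$. Moreover,
$$\sum_{n=2}^N\frac{\xi_n^*}{n-1}\le\log(1/\nu)+C. \tag{7}$$
Gronwall's inequality, applied from the last state at which $d$ was nonpositive, gives $d_n\le C\ell\delta/\nu$. ∎

**Lemma 5 (Damped matrices).** *Let $U$ be a contraction with $\|U\|_F^2\le(1-\nu)N$, where $N^{-1/10}\le\nu\le\ell^{-10}$. Then some gauge $M$ satisfies $\|(I-MU)^{-1}\|\le\nu^{-5}$.*

*Proof.* Run the pairing with $\delta=\nu^2$ until $n=\lceil\nu^2N\rceil$. Lemmas 3 and 4 give $\|G\|\le C\ell^3\nu^{-4}$ and $\|S\|_F^2\le\ell^{-8}n$.

Call a row or column of $S$ *large* if its squared norm exceeds $\ell^{-4}$. There are at most $\ell^{-4}n$ of each. Select each of the other columns independently with probability $4\ell^{-4}$. W.h.p. at least $\ell^{-4}n$ are selected, and by Lemma 1 they form a submatrix of squared norm at most $C\ell^{-3}$. Select rows in the same way.

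Pair the large rows with selected columns, the large columns with selected rows, and the rest arbitrarily. With independent uniform phases, this defines $M'$ with
$$SM'S=\sum_{(i,j)}\omega_{ij}S_{:,i}S_{j,:}.$$
The terms have norm at most $\ell^{-2}$, and both variance sums have norm at most $C\ell^{-3}$. Lemma 1 gives $\|SM'S\|\le1/2$. Consequently
$$\|(I-M'S)^{-1}\|=\big\|(I+M'S)\big(I-(M'S)^2\big)^{-1}\big\|\le4,$$
and Lemma 2 completes the proof. ∎

### C. Matrices Far from Monomial

For the rest of Section III, fix $0<\kappa\le1/240$ and put $\nu=N^{-\kappa}$ and $\Lambda=\nu^{-4}$. The threshold for $N$ may depend on $\kappa$. For $W\succ0$, write
$$|T|_W=\|W^{-1/2}TW^{-1/2}\|,\qquad \widetilde X=W^{1/2}XW^{1/2}.$$
Let $\Omega=I-\mathbf 1\mathbf 1^T/N$.

**Proposition 1 (Control of diagonal perturbations).** *Let $U$ be unitary with $\sum|U_{ji}|^4\le(1-\nu)N$. There are a partial gauge with $r=\lceil\sqrt N\rceil$ free rows and a matrix $W$ such that*
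$$\operatorname{tr}P\ge N/2,\qquad \nu I\preceq W\preceq\Lambda\sqrt N\,I,\qquad |G|_W\le2/\nu,$$
*and $\|\widetilde X\|_F^2\le\Lambda^5\|X\|_F^2$ for every traceless diagonal $X$.*

*Proof.* Run the pairing from $M=0$ to $n=r$, with $\delta=\nu^2$. Write $a=a_i$ and $b=b_j$ for the vectors chosen in a step, and put
$$R=I+\sum_{\text{past steps}}(aa^H+bb^H),\qquad W=P+\nu R.$$
Since $G=I+\sum\gamma ab^H$, the Cauchy–Schwarz inequality gives $|G|_R\le2$. Hence $|G|_W\le2/\nu$.

*Step 1: preliminary bounds.* We show that w.h.p., throughout the process,
$$\max_yP_{yy}\le\Lambda,\qquad\sum_y(P_{yy}-1)^2\le\ell\sqrt N,\qquad\|W\|\le\Lambda\sqrt N, \tag{8}$$
$$\frac1n\sum_i\|a_i\|_4^4\le\delta\Lambda,\qquad\frac1n\sum_j\|b_j\|_4^4\le\delta\Lambda. \tag{9}$$

The martingale $P_{yy}$ starts at $1$ and satisfies $|\Delta P_{yy}|\le4P_{yy}$ and $\mathbb E(\Delta P_{yy})^2\le CP_{yy}^2/n^2$. For each fixed integer $m$, it follows that $\mathbb E\Delta(P_{yy}^m)\le C_mP_{yy}^m/n^2$, so its final $m$th moment is at most $2$. The final mean of $\sum_y(P_{yy}-1)^2$ is then at most $CN/r$. Doob's inequality, with $m\ge1/\kappa$, gives the first two bounds in (8). They imply $\operatorname{tr}P\ge N/2$ and $\sum_yP_{yy}^2\le4N$.

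Lemma 3 gives $\|P\|\le C\ell^3\sqrt N/\delta$. The increments of $R$ have norm at most $2\|P\|$ and mean at most $CP/n$. Lemma 1 gives $\|R\|\le C\ell^5\sqrt N/\delta$, which completes (8).

Let $\rho_n$ be either average in (9), and take $q=4$ in $\xi_n$. Deleting the chosen vector removes at least $(1-3\delta)\rho_n$ from $n\rho_n$ in expectation. By (4) and (5), the update adds at most $(1+C\delta)\xi_n\rho_n+Cn^{-2}\sum_yP_{yy}^2$. Therefore
$$\mathbb E\rho_{n-1}\le\Big(1+\frac{\xi_n+C\delta}{n-1}\Big)\rho_n+\frac{CN}{n^3}.$$
By Lemma 4 and (7), the product of the factors is at most $C/\nu$. The additive terms sum to $O(1)$, and $\rho_N\le1$. The supermartingale maximal inequality gives $\rho_n\le\ell/\nu\le\delta\Lambda$ for all $n$, w.h.p.

*Step 2: the quantity to control.* For $X=\operatorname{diag}(x)$ we have $\|\widetilde X\|_F^2=x^H(W\circ\overline W)x$. It suffices to maintain
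$$\Omega(W\circ\overline W)\Omega\preceq\Lambda^5I. \tag{10}$$
Initially the left side is at most $4I$. With $E=aa^H+bb^H$, the increment of $W\circ\overline W$ is
$$2\operatorname{Re}(\Delta P\circ\overline W)+\Delta P\circ\overline{\Delta P}+\nu\operatorname{Re}\big(E\circ\overline{(2W+2\Delta P+\nu E)}\big). \tag{11}$$
We estimate the accumulated contribution of each term after compression by $\Omega$.

Put $u_i=a_i\circ\bar a_i$, $v_j=b_j\circ\bar b_j$ and $h_{ij}=a_i\circ\bar b_j$. Their pairings with $x$ are entries of $A^HXA$, $B^HXB$ and $B^HXA$. Since $P\preceq W$, (10) implies that each of
$$\sum_i\Omega u_iu_i^T\Omega,\qquad\sum_j\Omega v_jv_j^T\Omega,\qquad\sum_{i,j}\Omega h_{ij}h_{ij}^H\Omega \tag{12}$$
is at most $\Lambda^5I$. Together with (8), this gives $\|u_i\|^2,\|v_j\|^2\le2\Lambda^5$. By (9), in every admissible pair at least one of $\|u_i\|^2,\|v_j\|^2$ is at most $\Lambda$.

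*Step 3: the first term.* We have $\Delta P\circ\overline W=Z+Z^H$, where $Z=\gamma\operatorname{diag}(a)\overline W\operatorname{diag}(\bar b)$ has mean zero. For every $i$,
$$\|\Omega\operatorname{diag}(a_i)\overline W^{1/2}\|^2=\|\Omega(a_ia_i^H\circ\overline W)\Omega\|\le\Lambda^5.$$
If $i$ is not heavy, split $u_i$ into its constant and traceless parts. The same quantity is then at most
$$\|W^{1/2}\operatorname{diag}(u_i)W^{1/2}\|\le\|W\|^2/N+\Lambda^{5/2}\|u_i\|\le2\Lambda^3.$$
The same bounds hold for $b_j$. Thus $\|\Omega Z\Omega\|\le C\Lambda^4$.

Averaging first over $j$ and then over $i$ gives
$$\mathbb EZZ^H\preceq Cn^{-2}\,\big(\max_yP_{yy}\big)\,\|W\|\;P\circ\overline W.$$
The same bound holds for $Z^HZ$. The compressed variance sums are at most $C\Lambda^7$. By Lemma 1, the first term contributes at most $C\ell\Lambda^4$.

*Step 4: the second term.* It equals
$$|\gamma|^2(u_iv_j^T+v_ju_i^T)+2\operatorname{Re}(\gamma^2h_{ij}h_{ij}^T).$$
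Its norm is at most $C\Lambda^3$, since $\|h_{ij}\|^2\le\|u_i\|\|v_j\|$. By (9) and (12), each compressed summand has variance sums at most $C\ell\Lambda^8$. The martingale part is therefore at most $C\ell^2\Lambda^4$.

The summand containing $\gamma^2$ has mean zero. By (6) and (12), the mean of the rest, evaluated as a quadratic form at a real unit vector $x\perp\mathbf 1$, is
$$2n^{-2}\Big(\sum_yx_y(P_{yy}-1)\Big)^2+O(\delta\Lambda^5/n).$$
By (8), these means sum to at most $C\ell+C\delta\ell\Lambda^5$.

*Step 5: the third term.* We have $0\preceq W+\Delta P\preceq5W$, $E\preceq2W$ and $\mathbb EE\preceq CW/n$. The compressed third term is thus positive semidefinite, with norm at most $C\nu\Lambda^5$ and mean of norm at most $C\nu\Lambda^5/n$. It contributes at most $C\nu\ell^2\Lambda^5$.

All three contributions are $o(\Lambda^5)$, so (10) persists w.h.p. ∎

We next fill the remaining $r$ entries and pass to a Hermitian problem.

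**Proposition 2 (Completion).** *Let $U$ be as in Proposition 1, and put $K=\Lambda^{20}$. There is a gauge $M$ with $MU=(I+\mathrm iH)(I-\mathrm iH)^{-1}$ and $H$ Hermitian, together with a matrix $W$ and a number $\eta\in[K^{-1}N^{-1/2},N^{-1/2}]$, such that:*

- **(H1)** $I\preceq W\preceq K\sqrt N\,I$.
- **(H2)** $\|\widetilde X\|_F\le K\|X\|_F$ *for every traceless diagonal $X$.*
- **(H3)** $|(H+\mathrm i\eta I)^{-1}|_W\le1$.

*Proof.* Take the partial gauge and the matrix $W$ of Proposition 1. Put $\eta'=\Lambda^{-2}N^{-1/2}$ and $\zeta=1/(1+\eta')$. A subscript $\zeta$ refers to the same partial gauge and the contraction $\zeta U$. Then
$$G_\zeta=\zeta^{-1}(I+\eta'G)^{-1}G,\qquad A_\zeta=\zeta^{-1}(I+\eta'G)^{-1}A.$$
Since $\eta'\|G\|\le\eta'\|W\||G|_W\le1/2$, a Neumann series gives $|G_\zeta|_W\le C/\nu$. Hence $A_\zeta A_\zeta^H$ and $B_\zeta B_\zeta^H$ are at most $P_\zeta\preceq CW/\nu$.

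Also $\|A_\zeta\|_F^2\ge\frac49\operatorname{tr}P\ge N/5$. By (2),
$$r-\|S_\zeta\|_F^2\ge\eta'N/5\ge\Lambda^{-3}r.$$
Lemma 5 in dimension $r$ supplies $M'$ with $\|(I-M'S_\zeta)^{-1}\|\le\Lambda^{15}$. By (3), the completed matrix $F=MU$ satisfies $|(I-\zeta F)^{-1}|_W<\Lambda^{16}$.

After an arbitrarily small global rotation, $-1$ is not an eigenvalue of $F$, so $H$ exists. With $\eta=(1-\zeta)/(1+\zeta)$,
$$\mathrm i(1-\eta^2)(H+\mathrm i\eta I)^{-1}=2(I-\zeta F)^{-1}-(1+\eta)I.$$
Thus $|(H+\mathrm i\eta I)^{-1}|_W\le\Lambda^{17}$. Replace $W$ by $\Lambda^{17}W$. ∎

### D. Opening the Gap by Phases

The next argument adapts the idea of the Peierls instability [11]: coupling nearby levels splits them and lowers an energy at second order. Hypothesis (H2) limits the cost that the other levels can impose.

**Proposition 3 (Diagonal gap opening).** *Suppose that (H1)–(H3) hold with $K\ge\ell$ and $0<\eta\le N^{-1/2}$. Put $J=7+\lceil\sqrt{\ell/\log K}\rceil$. There is a real diagonal $X$ with*
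$$\|X\|\le1,\qquad\sigma_{\min}(H+X)\ge\eta K^{-3J}/4.$$

*Proof.* Define
$$\mathcal B(X)=\log\operatorname{tr}\cosh(6\ell\widetilde X),\qquad w_s=\eta K^{-3s}/2,$$
$$k_0=N,\qquad k_{s+1}=\max(1,K^{4-6s}k_s).$$
Then $k_J\le\max(1,NK^{7J-3J^2})=1$. Note also that $\mathcal B(X)\le2\ell$ implies $\|X\|\le\|\widetilde X\|\le1/2$.

For $0\le s\le J$ we construct a real diagonal $X_s$ such that $\mathcal B(X_s)\le\ell+s$ and $H+X_s$ has at most $k_s$ eigenvalues in $[-w_s,w_s]$. This suffices: one of $(-w_J,0)$ and $(0,w_J)$ is then free of eigenvalues, and we take $X=X_J\pm(w_J/2)I$. Start from $X_0=0$.

*Step 1: the minimization.* Given $X_s$, put $w=w_s$ and $g=w_{s+1}$. Fix a smooth, odd, nondecreasing function $\chi$ with $\chi=1/2$ on $[1,\infty)$ and $\chi'\ge1/2$ on $[-1/2,1/2]$. Define
$$\phi(x)=\int_{-\infty}^x\big[\chi(t/w)-\chi(t/(2g))\big]\,dt.$$
This function is supported in $[-w,w]$ and satisfies
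$$0\le\phi\le w,\qquad|\phi'|\le1,\qquad\phi''\le\frac Cw-\frac1{4g}\mathbb 1_{[-g,g]}.$$
Let $X=X_{s+1}$ minimize the coercive function
$$\Phi(X)+k_sw\,\mathcal B(X),\qquad\Phi(X)=\operatorname{tr}\phi(H+X),$$
over real diagonal matrices. Since $\Phi(X_s)\le k_sw$, we have $\mathcal B(X)\le\ell+s+1$.

Let $\Pi$ be the spectral projector of $H+X$ on $[-g,g]$, and let $k$ be its rank. We must show $k\le k_{s+1}$, and may assume $k\ge2$.

*Step 2: the Hessian of $\Phi$.* By (H3) and $\|\widetilde X\|\le1/2$, we have $|(H+X+\mathrm i\eta I)^{-1}|_W\le2$. Put $p(x)=\eta/(x^2+\eta^2)$ and $q(x)=x/(x^2+\eta^2)$. Taking Hermitian and skew-Hermitian parts, and using $2\eta p\ge1$ on $[-\eta,\eta]$, we get
$$|p(H+X)|_W,\ |q(H+X)|_W\le2,\qquad|\Pi|_W,\ |\phi'(H+X)|_W\le4\eta. \tag{13}$$
We claim that
$$\phi'[x,y]\le-\frac{\mathbb 1_{\{|x|,|y|\le g\}}}{4g}+\frac{C\eta^2}wp(x)p(y)-\phi'(x)q(y)-q(x)\phi'(y). \tag{14}$$
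For $|x|,|y|\le\eta$, this follows from the bound on $\phi''$. For $|x|,|y|>w$, the left side is zero and the right side is nonnegative. By symmetry, the remaining case is $|x|\le w$ and $|y|>\eta$. There $\phi'[x,y]=\phi'(x)/(x-y)$, and
$$\Big|\frac1{x-y}+q(y)\Big|=\frac{|\eta^2+xy|}{|x-y|(y^2+\eta^2)}\le3p(y).$$
Since $\eta^2p(x)/w\ge1$, this proves (14).

For Hermitian $T_1,T_2,Y$ we have $|\operatorname{tr}(T_1YT_2Y)|\le|T_1|_W|T_2|_W\|\widetilde Y\|_F^2$. Combining this with (1), (13), (14) and (H2) gives, for every traceless real diagonal $Y$,
$$D^2\Phi[Y,Y]\le-\frac{\|\Pi Y\Pi\|_F^2}{4g}+\frac{CK^2}{Nw}\|Y\|_F^2. \tag{15}$$

*Step 3: a direction of negative curvature.* Let $z$ be a centered real Gaussian vector with covariance $\Pi\circ\overline\Pi$. Put $Y=\operatorname{diag}(\Omega z)$ and $\Gamma=\Omega(\Pi\circ\overline\Pi)\Omega$. The rank of $\Gamma$ is at most $k^2$, so
$$\mathbb E\|Y\|_F^2=\operatorname{tr}\Gamma=\sum_y\Pi_{yy}^2-\frac kN\ge\frac{k^2}{2N},$$
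$$\mathbb E\|\Pi Y\Pi\|_F^2=\operatorname{tr}\Gamma^2\ge\frac{(\operatorname{tr}\Gamma)^2}{k^2}\ge\frac{\operatorname{tr}\Gamma}{2N}.$$
Because $w=K^3g$, (15) yields
$$\mathbb ED^2\Phi[Y,Y]\le-\frac{\operatorname{tr}\Gamma}{16Ng}\le-\frac{k^2}{32N^2g}. \tag{16}$$

*Step 4: the Hessian of $\mathcal B$.* Formula (1) and the inequality $\sinh[x,y]\le(\cosh x+\cosh y)/2$ give
$$\mathbb ED^2\mathcal B[Y,Y]\le36\ell^2\,\|\mathbb E\widetilde Y^2\|.$$
The average of the entries of $z$ has variance $k/N^2$. With $\Xi=\overline\Pi\circ W$, it follows that
$$\mathbb E\widetilde Y^2\preceq2W^{1/2}(\Pi\circ\Xi)W^{1/2}+2kN^{-2}W^2.$$

For $T=\operatorname{diag}(x)$ we have $x^H\Xi x=\operatorname{tr}(T^HWT\Pi)$. By (13) and (H2), this is at most $4\eta K^2\|x\|^2$ when $x\perp\mathbf 1$. It is at most $kK\sqrt N$ when $x=\mathbf 1$. Hence $\Xi\preceq8\eta K^2I+2kKN^{-3/2}\mathbf 1\mathbf 1^T$, and so
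$$\Pi\circ\Xi\preceq8\eta K^2(\Pi\circ I)+2kKN^{-3/2}\Pi.$$
Write $\Pi\circ I=(k/N)I+Y_0$, with $Y_0$ traceless. Then
$$\|Y_0\|_F^2=\operatorname{tr}(\Pi Y_0)\le\sqrt k\,\|\Pi Y_0\Pi\|_F\le4\sqrt k\,\eta K\|Y_0\|_F.$$
By (H2), $\|\widetilde{Y_0}\|\le4\sqrt k\,\eta K^2$. Using (H1) and $\eta\le N^{-1/2}$, we conclude that
$$\mathbb ED^2\mathcal B[Y,Y]\le C\ell^2K^4k/N. \tag{17}$$

*Step 5: counting the eigenvalues.* At a minimizer the total Hessian is positive semidefinite. Therefore (16) and (17) give
$$k\le C\ell^2K^4Ngw\,k_s\le C\ell^2K^{1-6s}k_s\le k_{s+1}.\qquad∎$$

### E. Nearly Monomial Matrices

**Proposition 4 (Dimension reduction).** *If $U$ is unitary and $\sum|U_{ji}|^4>(1-\nu)N$, then*
$$\min_M\|(I-MU)^{-1}\|\le C\ell^6\nu^{-1}f(\lceil\nu^2N\rceil).$$

*Proof.* *Step 1: choice of free rows.* In each row, $\max_i|U_{ji}|^2\ge\sum_i|U_{ji}|^4$. Entries of squared modulus greater than $1/2$ lie in distinct rows and columns. Hence some gauge $M_0$ gives a matrix $F=M_0U$ with nonnegative diagonal and
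$$\operatorname{tr}F\ge\sum_j\Big(2\sum_i|U_{ji}|^4-1\Big)\ge(1-2\nu)N.$$
The spectral projector $\Pi$ of $F$ on $\{\operatorname{Re}\lambda\le1/2\}$ therefore has rank at most $4\nu N$.

We use leverage-score sampling, as in [12]. Put $y$ in $\mathcal I$ independently with probability $p_y=\min(1,\ell^3(\Pi_{yy}+\nu))$. Lemma 1, applied to the terms with $p_y<1$, gives $\sum_{y\in\mathcal I}p_y^{-1}\Pi e_ye_y^T\Pi\succeq\Pi/2$ w.h.p. We can thus fix $\mathcal I$ with
$$\nu N\le|\mathcal I|\le10\ell^3\nu N,\qquad\|v_{\mathcal I}\|^2\ge\tfrac\nu2\|v\|^2\quad(v\in\operatorname{ran}\Pi). \tag{18}$$
Here $v_{\mathcal I}$ is $v$ with the other entries set to zero. Let $M_\theta$ be $e^{\mathrm i\theta}M_0$ with the rows in $\mathcal I$ set to zero.

*Step 2: resolvent bound.* Suppose $\cos\theta\le0$. Given $\psi$, put $x=(I-M_\theta U)\psi$ and $o=(e^{\mathrm i\theta}F\psi)_{\mathcal I}$. Since $F$ is unitary,
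$$\|x\|^2+\|o\|^2=2\operatorname{Re}\psi^Hx,\qquad(I-e^{\mathrm i\theta}F)\psi=x-o,\qquad\psi_{\mathcal I}=x_{\mathcal I}.$$
Write $\psi=v+u$ with $v=\Pi\psi$. On $\ker\Pi$ we have $|1-e^{\mathrm i\theta}\lambda|\ge1/2$, so $\|u\|\le2\|x-o\|$. Also $\|v_{\mathcal I}\|\le\|x\|+\|u\|$. By (18),
$$\|\psi\|^2\le C\nu^{-1}(\|x\|^2+\|o\|^2)\le C\nu^{-1}\|\psi\|\|x\|.$$
Thus $G_\theta$ exists and $\|G_\theta\|\le C/\nu$.

*Step 3: trace bound.* Let $T$ be $F$ with the rows in $\mathcal I$ set to zero. For $0<t<1$, let $P_{t,\theta}\succeq0$ be the matrix $P$ associated with $M_\theta$ and $tU$. Its power series gives
$$\int_0^{2\pi}(1-\cos\theta)\operatorname{tr}P_{t,\theta}\,\frac{d\theta}{2\pi}=N-t\operatorname{Re}\operatorname{tr}T.$$
As $t\to1$, the right side tends to at most $2\nu N+|\mathcal I|$. Hence some $\theta$ with $\cos\theta\le0$ has $\operatorname{tr}P_\theta\le C\ell^3\nu N$.

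*Step 4: reduction.* Run the pairing from this $M_\theta$, with $\delta=1/10$, until $n=\lceil\nu^2N\rceil$. Lemma 3 gives $\|G\|\le C\ell^6/\nu$. The remaining matrix $S$ is unitary of size $n$. Complete the gauge with an optimal gauge for $S$, and apply Lemma 2. ∎

### F. Proof of Theorem 1

Suppose first that $\sum|U_{ji}|^4\le(1-\nu)N$. Take $M,H,X$ from Propositions 2 and 3. The matrix $D=(I+\mathrm iX)(I-\mathrm iX)^{-1}$ is diagonal and unitary, and
$$I-DMU=-2\mathrm i\,(I-\mathrm iX)^{-1}(H+X)(I-\mathrm iH)^{-1}.$$
Since $I-\mathrm iH=(I+\mathrm iX)-\mathrm i(H+X)$ and $\|X\|\le1$,
$$\|(I-DMU)^{-1}\|\le1+\|(H+X)^{-1}\|\le5K^{3J+1}\sqrt N\le N^{1/2+C\sqrt\kappa}.$$
The last step uses $K=N^{80\kappa}$. Choose $\kappa$ so that $C\sqrt\kappa\le\epsilon$. Together with Proposition 4, this gives, for all large $N$,
$$f(N)\le\max\big\{N^{1/2+\epsilon},\ C\ell^6N^\kappa f(\lceil N^{1-2\kappa}\rceil)\big\}.$$
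For large $N$ we also have
$$C\ell^6N^\kappa\lceil N^{1-2\kappa}\rceil^{1/2+\epsilon}\le N^{1/2+\epsilon},$$
because the ratio of the two sides is $O_\epsilon(\ell^6N^{-2\kappa\epsilon})$. Induction, with $f(N)\le N$ for the initial values, gives $f(N)\le C_\epsilon N^{1/2+\epsilon}$. ∎

## IV. Analysis of Optimality, Accuracy and Complexity

### A. Optimality of the Exponent

**Theorem 2 (Graphs with no larger gap).** *For all large $N$, there is a complete graph on $N$ vertices, with positive weights and simple Laplacian spectrum, that has the following property. For every choice of eigenvector phases, frequency order and vertex numbering, every open arc of length $C\ell^2/\sqrt N$ contains an eigenvalue of the Laplacian GFT matrix.*

*Proof.* Let $V$ be real orthogonal with first column $v_1=\mathbf 1/\sqrt N$. Choose each later column uniformly from the unit vectors orthogonal to its predecessors. For distinct $\mu_k\in(0,1)$, the matrix
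$$V\operatorname{diag}(0,N+\mu_2,\dots,N+\mu_N)V^T$$
annihilates $\mathbf 1$ and differs from $NI-\mathbf 1\mathbf 1^T$ by less than $1$ in norm. It is therefore the Laplacian of a complete graph with positive weights, and its spectrum is simple. By transposition and similarity, each of its GFT matrices has the spectrum of $MV$ for some gauge $M$.

*Step 1: concentration.* Fix $T$ with $\|T\|\le1-1/N$, and put $u(T)=\log|\det(I-TV)|$. We expose the columns one at a time, in the spirit of [13]. With $V_k=\sum_{i\le k}v_ie_i^T$,
$$u(T)=\sum_{k=1}^N\log|1-h_k(v_k)|,\qquad h_k(v)=e_k^T(I-TV_{k-1})^{-1}Tv.$$
For $v\perp v_1,\dots,v_{k-1}$, the vector $\psi=(I-TV_{k-1})^{-1}Tv$ satisfies
$$\|\psi\|^2\le\|T\|^2\Big(\sum_{i<k}|\psi_i|^2+\|v\|^2\Big).$$
Hence $|h_k(v)|\le\|T\|\|v\|$. For $k\ge2$, the variable $h_k(v_k)$ is thus conditionally centered and sub-Gaussian, with variance parameter $C/(N-k+1)$.

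For $|h|\le1-1/N$,
$$\big|\log|1-h|\big|\le C\ell|h|,\qquad\big|\log|1-h|+\operatorname{Re}h\big|\le C\ell|h|^2.$$
The sub-Gaussian form of Azuma's inequality now gives
$$\Pr\{|u(T)|>C\ell^2+t\}\le2e^{-ct^2/\ell^3}.$$

*Step 2: all gauges at once.* The function $u$ is $N^2$-Lipschitz on the ball $\|T\|\le1-1/N$. The matrices $zM$, with $M$ a gauge and $|z|\le1-1/N$, have an $N^{-2}$-net of size $e^{CN\ell}$. Therefore, w.h.p.,
$$|u(zM)|\le t_0:=C\sqrt N\,\ell^2\quad\text{for all such }z,M.$$

*Step 3: no large gap.* The function $z\mapsto u(zM)$ is harmonic. At $|z|=1-\eta$, with $\eta\ge2/N$, its gradient is at most $Ct_0/\eta$. Take $\eta$ to be a large constant multiple of $t_0/N$. The eigenvalues $\lambda_a$ of $MV$ then satisfy
$$\sum_a\frac{1-|z|^2}{|1-z\lambda_a|^2}=N-2|z|\,\partial_{|z|}u\in[N/2,\,3N/2].$$
The upper bound shows that every arc of length $\eta$ contains at most $CN\eta$ eigenvalues. If an arc of length $d\ge\eta$ contained none, the sum would be at most $CN\eta/d$ when $\bar z$ points to its midpoint. The lower bound forces $d\le C\eta$. ∎

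*Remark 1 (Covering radius and Cayley transforms).* We have $\|U-M^H\|^2=4-\operatorname{gap}(MU)^2$. Theorems 1 and 2 therefore give
$$\max_U\min_M\|U-M\|=2-N^{-1+o(1)},$$
$$\max_U\min_M\|(I-MU)(I+MU)^{-1}\|=N^{1/2+o(1)}.$$

### B. Optimal Truncation Order

To exploit the gap, we multiply the coefficients of [1] by the Gaussian window used in sampling theory [14]. If $\operatorname{gap}(F)\ge g>0$, define
$$Q_L^\alpha=\sum_{n=-L}^Lc_n(\alpha)\,e^{-g(n-\alpha)^2/(2L)}F^n.$$

**Theorem 3 (Truncation order).**

*(a) Let $\epsilon>0$. After a suitable rephasing and renumbering, every undirected graph has a GFT matrix $F$ with the following property. For every $0<\tau\le1/2$, some $L=O_\epsilon(N^{1/2+\epsilon}\log(1/\tau))$ gives*
$$\sup_{|\alpha|\le1}\|Q_L^\alpha-F^\alpha\|\le\tau.$$

*(b) Let $F$ be any Laplacian GFT matrix of a graph from Theorem 2. If $\|\sum_{|n|\le L}d_nF^n-F^{1/2}\|\le1/2$ for some scalars $d_n$, then $L\ge c\sqrt N/\ell^2$.*

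*Proof.* (a) Let $h_\alpha$ be the periodic extension of $e^{\mathrm i\alpha\theta}$. Let $\xi$ be a centered Gaussian variable with variance $g/L$, where $L\ge1/g$. Then
$$\mathbb E\big[e^{-\mathrm i\alpha\xi}h_\alpha(\theta+\xi)\big]=\sum_{n\in\mathbb Z}c_n(\alpha)e^{-g(n-\alpha)^2/(2L)}e^{\mathrm in\theta}.$$
Every eigenphase satisfies $|\theta|\le\pi-g$. The integrand therefore equals $e^{\mathrm i\alpha\theta}$ unless $|\xi|\ge g$, which has probability at most $e^{-gL/2}$. The terms with $|n|>L$ contribute at most
$$\frac2{\pi L}\sum_{k\ge L}e^{-gk/2}\le2e^{-gL/2}.$$
Hence $\|Q_L^\alpha-F^\alpha\|\le4e^{-gL/2}$. Take $F$ and $g$ from Theorem 1.

(b) Let $p(\theta)=\sum d_ne^{\mathrm in\theta}$, and let $d$ be the arc length in Theorem 2. Suppose $Ld\le1/20$. We have $|p|\le3/2$ at the eigenphases. Bernstein's inequality $\|p'\|_\infty\le L\|p\|_\infty$ then gives $\|p\|_\infty\le3/2+Ld\|p\|_\infty$, so $\|p\|_\infty\le2$.

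There are eigenphases in $(\pi-d,\pi)$ and in $(-\pi,-\pi+d)$. The values of $p$ at these two points differ by at most $4Ld\le1/5$. The values of $e^{\mathrm i\theta/2}$ differ by at least $2-d$. This contradicts the assumed error. ∎

### C. Complexity Analysis

*Offline phase.* The gauge is selected once per graph. It is stored as one permutation and $N$ phases, and it serves every order and every accuracy. We do not analyze the cost of finding it.

*Online phase.* Computing $Q_L^\alpha x$ takes $2L$ applications of the GFT or its inverse and $O(N)$ additional memory. It needs neither cached powers nor a projector for $\lambda=-1$. On a rectangular grid, a Laplacian GFT is given by the two-dimensional cosine transform, which costs $O(N\log N)$ in any frequency order. The selected GFRFT of such a grid can thus be applied to accuracy $\tau$ in $O_\epsilon(N^{3/2+\epsilon}\log(1/\tau))$ operations with linear memory.

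## V. Conclusion

Complex eigenvector phases and a vertex numbering can move the spectrum of every unitary GFT matrix to distance $N^{-1/2-o(1)}$ from $-1$, and this exponent is optimal. When these choices are free, the worst-case truncation order of a Fourier-series GFRFT at fixed spectral-norm error is $N^{1/2+o(1)}$. The results are asymptotic, and the constants in our proof are large. It remains open whether the subpolynomial loss can be removed, and whether signed permutations achieve the same exponent for real orthogonal matrices.
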